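\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cY}{\mathcal Y}
\newcommand{\Fou}{\mathscr F}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Global convergence of alternating minimization]{On the global convergence of alternating minimization for single-output linear systems with latent variables and a weak prior}
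\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the nonconvex functional with which Aubin-Frankowski, Bensoussan and Qin jointly estimate a latent state and identify a linear continuous-time system. We assume one output, a state of dimension $N\ge2$, isotropic weights, a weak centered prior on the matrices and a sufficiently diffuse prior on the initial state. The data are one smooth, persistently exciting record on a finite interval, with a noise that is small relative to the weight of the prior. If the record comes from a minimal system of order $N$, stable or not, we prove that alternating minimization converges linearly to a \emph{global} minimum from almost every initial guess that beats the best memoryless fit by a fixed margin. The limit recovers the system and its state, with an explicit error rate. A rescaling of the latent variables brings almost every guess below the required level. If the record obeys no model of order $N$, the limit is asymptotically optimal and tends to the equation-error estimate as the prior vanishes.
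\end{abstract}

\maketitle

\section{Introduction}

When a latent variable follows unknown linear dynamics, one has to estimate it and to identify its equation from the same data. Aubin-Frankowski, Bensoussan and Qin \cite{ABQ} do so by minimizing one least-squares functional, alternately over the trajectory and over the matrices. They prove that cluster points of the iterates satisfy the first-order conditions, and they regard a global result as out of reach because the functional is not convex. For a related discrete-time model, \cite{BGRT} shows that global minimizers tend to the exact model of least norm when the prior vanishes. Neither work says whether the algorithm finds a global minimizer, or whether it identifies the system.

Penalizing the state equation, instead of imposing it, is common in statistics \cite{Ramsay,CB} and in inverse problems \cite{vLH}, where experiments suggest that it removes local minima. Symes \cite{Symes} showed that it can fail to do so. The global results closest to our question concern other criteria, averaged over random signals. They cover ARMA likelihoods \cite{AS}, the output error with a white input \cite{SS}, gradient descent for a restricted class of stable systems with white inputs \cite{HMR}, the gain of a Kalman filter with known dynamics \cite{SD}, and the search for filters and controllers \cite{USPZT,ZT}. For colored inputs, the output error can have false minima \cite{SS}. We know of no global result for the joint functional, on one finite record and without extra states.

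We give such a result for the algorithm of \cite{ABQ}. The setting is a single output, at least one unobserved state, isotropic weights, weak centered priors, and a smooth exciting record with small noise. The weight of the state equation and the horizon are arbitrary, and no stability is required. For records of a minimal system of the fitted order, we show that below any fixed level smaller than the cost of the best memoryless fit, every critical point is a global minimum or a strict saddle (Theorem \ref{th:land}). Hence the algorithm reaches a global minimum from almost every guess below this level (Theorem \ref{th:main}). Such a guess need not be close to the system: its transfer function can be any one of order $N$.

The unobserved states are the cause of this behavior, and the conclusion is false without them (Remark \ref{rk:one}). A change of latent coordinates preserves the input-output model but alters the weight of the state equation. At a local minimum this weight has itself been optimized, and we show that an inexact model is then pushed to a regime where the functional reduces to a convex regression. The main work is to exclude all the other ways in which the matrices can diverge as the prior vanishes. Our tool is a balance identity of the kind used in norm balancing \cite{KN,HM}, with an additional positive term due to the residual.

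\section{The model}\label{sec:model}

We observe an input $v(t)\in\R^d$, $d\ge0$, and a scalar output $y(t)$ on $[0,T]$. The state is $x(t)\in\R^N$ with $N\ge2$, and $C=e_1^*$ reads its first component. We write $D=d/dt$, and $\|\cdot\|$, $\ip\cdot\cdot$ for the norm and product of $L^2(0,T)$. The Euclidean norm of the coefficients of a vector, a matrix or a polynomial is $|\cdot|$. For $\theta=(A,B)$, $x\in H^1(0,T;\R^N)$ and $w\in L^2(0,T;\R^N)$, let
\begin{equation}\label{eq:J}
J(\theta,x,w)=\frac\alpha2|\theta|^2+\frac\beta2\|\dot x-Ax-Bv-\sigma w\|^2+\frac\eps2|x(0)|^2+\frac12\|w\|^2+\frac12\|y-Cx\|^2,
\end{equation}
with $\alpha,\beta,\sigma,\eps>0$. This is the functional of \cite{ABQ} for $A_0=0$, $B_0=0$, $x_0=0$, $G=\sigma I$, $Q=I$, $R=1$ and $\Pi_0=I/\eps$. We fix $\beta$ and $\sigma$, and choose the unit of time so that $\sigma^2+1/\beta=1$. This is no restriction, since $T$ is arbitrary, and it gives $\beta>1$. Introduce the residuals
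\[
q=\dot x-Ax-Bv,\qquad r=y-Cx .
\]
The optimal $w$ is $\sigma q$, so that
\begin{equation}\label{eq:F}
F(\theta):=\min_{x,w}J=\min_xJ_0(\theta,x),\qquad J_0=\frac12\left(\alpha|\theta|^2+\|q\|^2+\|r\|^2+\eps|x(0)|^2\right).
\end{equation}
The problem in $x$ is quadratic and coercive. Thus its minimizer and $F$ are real analytic in $\theta$. As $F\ge\frac\alpha2|\theta|^2$, the function $F$ attains its minimum. It is invariant under \emph{latent rotations} $(A,B)\mapsto(UAU^*,UB)$, with $U$ orthogonal and $CU=C$.

The record has the form $y=\bar y+\eta$, where $v,\bar y\in C^\infty([0,T])$ are fixed and $\eta\in L^2$ is a noise of size $\delta=\|\eta\|$. We assume throughout that
\begin{equation}\tag{H}\label{H}
\text{the functions }D^j\bar y,\ D^jv_i\quad(0\le j<N,\ 1\le i\le d)\ \text{ are linearly independent.}
\end{equation}
Let $\cY$ be their span, and $\cV$ the span of the $D^jv_i$ alone. To $\theta$ we associate the polynomials
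\[
\chi(s)=\det(sI-A),\qquad\psi(s)=\chi(s)C(sI-A)^{-1},\qquad\nu(s)=\psi(s)B .
\]
The transfer function is $\nu/\chi$. For every $x$, the \emph{equation error} satisfies, in the sense of distributions,
\begin{equation}\label{eq:ee}
E_{\chi,\nu}:=\chi(D)\bar y-\nu(D)v=\psi(D)q+\chi(D)(r-\eta).
\end{equation}
It lies in the finite-dimensional space $\cY+\R D^N\bar y$, on which all norms are equivalent. By \eqref{H}, a unique pair $(\bar\chi,\bar\nu)$, with $\bar\chi$ monic of degree $N$ and $\deg\bar\nu<N$, minimizes $\|E_{\chi,\nu}\|$. Its error $\bar E$ is orthogonal to $\cY$. We have $\bar E=0$ exactly when $(v,\bar y)$ is a trajectory of a system of order $N$, from some initial state. In that case \eqref{H} says precisely that the record determines $(\bar\chi,\bar\nu)$. We call the record \emph{minimal} if $\bar E=0$ and if $\bar\chi$ and the entries of $\bar\nu$ have no common zero, that is, if the system is controllable and observable.

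Models whose modes are all infinitely fast express the output as a combination of the input and its derivatives. We call these relations \emph{memoryless}. The best one has the cost
\[
\Delta=\tfrac12\operatorname{dist}_{L^2}(\bar y,\cV)^2>0 .
\]
We fix any level $\ell\in(0,\Delta)$. Unless stated otherwise, constants $K$ depend only on $N,d,T,v,\bar y,\ell$. The next proposition shows that the condition $F\le\ell$ can be met by a change of coordinates.

\begin{proposition}\label{pr:init}
Let $\Theta$ be a compact set of pairs $\theta$ with $b=(A_{12},\dots,A_{1N})\ne0$. Put $S_L=\operatorname{diag}(1,I/L)$ and $\theta^L=(S_LAS_L^{-1},S_LB)$, which has the same transfer function as $\theta$. For $L$ large enough, then $\alpha$ small enough, and $\delta^2,\eps\le\alpha$, we have $F(\theta^L)\le\ell$ for all $\theta\in\Theta$. In particular $\min F\le\ell$.
\end{proposition}

\begin{proof}
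Take $x_1=\bar y$ and $(x_2,\dots,x_N)=(D\bar y-A_{11}\bar y-CBv)\,b/|b|^2$, so that $q_1=0$. The trajectory $S_Lx$ has the residual $S_Lq=q/L$ for $\theta^L$. Hence $F(\theta^L)=O(L^{-2}+\alpha L^2)$, uniformly on $\Theta$.
\end{proof}

\section{Necessary conditions}\label{sec:nec}

Let $\theta$ be a critical point of $F$, and $x$ the minimizer in \eqref{eq:F}. The first-order conditions, as in \cite{ABQ} up to the sign of $q$, are
\begin{gather}
-\dot q=A^*q+C^*r,\qquad q(T)=0,\qquad q(0)=\eps x(0),\label{eq:adj}\\
\alpha A=\int_0^Tqx^*dt,\qquad\alpha B=\int_0^Tqv^*dt.\label{eq:tensor}
\end{gather}

\begin{proposition}\label{pr:bal}
At a critical point, with $\gamma=\ip r{Cx}/\alpha$, we have
\begin{equation}\label{eq:bal}
A^*A-AA^*+\gamma\,e_1e_1^*=W:=\frac1\alpha\int_0^Tqq^*dt+BB^*+\frac\eps\alpha\,x(0)x(0)^* .
\end{equation}
In particular $\gamma=\tr W\ge0$.
\end{proposition}

\begin{proof}
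We integrate $\frac d{dt}(qx^*)=-(A^*q+e_1r)x^*+q(Ax+Bv+q)^*$ and use \eqref{eq:adj}--\eqref{eq:tensor}. This gives $e_1\int rx^*dt=\alpha(W+AA^*-A^*A)$. The left side is therefore symmetric, so it equals $\alpha\gamma e_1e_1^*$.
\end{proof}

\begin{lemma}\label{le:trace}
Suppose that $A^*A-AA^*+\gamma e_1e_1^*=W\succeq0$, and let $\cU\subset\ker C$ be invariant under $A$. Then $W\cU=0$, the space $\cU$ is invariant under $A^*$, and $A|_\cU$ is normal.
\end{lemma}

\begin{proof}
If $\Pi$ is the orthogonal projection on $\cU$, then $0\le\tr\Pi W\Pi=|A\Pi|^2-|\Pi A|^2=-|\Pi A(I-\Pi)|^2$. Both sides vanish, and the three claims follow.
\end{proof}

We call $\theta$ a \emph{candidate} if $\nabla F(\theta)=0$, $\nabla^2F(\theta)\succeq0$ and $F(\theta)\le\ell$. Since $J_0\ge F$, the Hessian of $J_0$ at $(\theta,x)$ is then nonnegative too. After a latent rotation we may assume that $A$ is in Hessenberg form, $A_{ij}=0$ for $j>i+1$. We put $a_i=A_{i,i+1}$ and $A_{>i}=(A_{jk})_{j,k>i}$. The pair $(A,C)$ is observable if and only if no $a_i$ vanishes.

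\begin{proposition}\label{pr:cand}
For a candidate, $A=\operatorname{diag}(A_o,0)$, where $A_o$ is observable and the second block may be absent. For $1\le i<N$ and $h\in H^1_0$,
\begin{equation}\label{eq:P}
|\ip{q_i}h|\le\sqrt\alpha\,\big(\|\dot h\|+|A_{>i}|\,\|h\|\big).
\end{equation}
For each eigenvalue $\lambda$ of $A_o$ there is a complex $g\in H^1$ with $g(T)=0$, $|g(0)|^2\le\eps\alpha\gamma$ and
\begin{equation}\label{eq:g}
-\dot g-\lambda g=r,\qquad\|g\|^2\le\alpha\gamma,\qquad-\operatorname{Re}\int_0^T\dot g\,Cx\,dt\ge\frac\alpha2(\gamma+|\lambda|^2).
\end{equation}
\end{proposition}

\begin{proof}
Let $m$ be the first index with $a_m=0$, or $m=N$ if there is none. By \eqref{eq:adj}, $q_j=0$ for $j>m$. Hence the rows $j>m$ of $\theta$ vanish, as do $x_j(0)$ and $x_j$. This gives the form of $A$.

Let $i<m$. Summing the diagonal entries $j>i$ of \eqref{eq:bal} gives $\sum_{j>i}\|q_j\|^2\le\alpha a_i^2$. Moreover $a_iq_i=-\dot q_{i+1}-\sum_{j>i}A_{j,i+1}q_j$. We test this against $h$ and divide by $|a_i|$ to get \eqref{eq:P}. Let now $m\le i<N$, so that $Ae_N=0$ and $x_N=0$. Replace $x$ by $x+\tau he_N$ and $A$ by $A+\tau ce_ie_N^*$. The coefficient of $\tau^2$ in $J_0$ is $\frac12\|\dot h\|^2-c\ip{q_i}h+\frac\alpha2c^2$. It is nonnegative for all $c\in\R$, which gives \eqref{eq:P} again.

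Finally, observability of $A_o$ provides $f$ with $Af=\lambda f$ and $Cf=1$. Then $g=f^\top q$ solves $-\dot g-\lambda g=r$. Testing \eqref{eq:bal} on $f$ yields
\[
|(A-\lambda)^*f|^2+f^*Wf=\gamma .
\]
This bounds $\|g\|$ and $g(0)=\eps f^\top x(0)$ as stated. It also gives $|f^\top Ae_1-\lambda^*|\le\sqrt\gamma$, where $\lambda^*$ is the conjugate of $\lambda$. By \eqref{eq:tensor}, $-\int\dot g\,Cx\,dt=\alpha(\gamma+\lambda f^\top Ae_1)$. Its real part is at least $\alpha(\gamma+|\lambda|^2-|\lambda|\sqrt\gamma)\ge\frac\alpha2(\gamma+|\lambda|^2)$.
\end{proof}

We next let $\eps\to0$ with $\alpha$ fixed. The state may be unbounded in this limit, so we only keep the fitted output.

\begin{proposition}\label{pr:lim}
Fix $\alpha$. Let $\theta_k$ be candidates in Hessenberg form, for weights $\eps_k\to0$ and noises with $\|\eta_k\|^2\le\alpha/4$. Along a subsequence, $(\theta_k,\gamma_k)\to(\theta,\gamma)$, $(q_k,Cx_k)\to(q,u)$ strongly in $L^2$, $\eta_k\rightharpoonup\eta$, and $\eps_k|x_k(0)|^2\to0$. With $r=\bar y+\eta-u$, the following properties hold.
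\begin{enumerate}[\rm(i)]
\item We have $\|r\|^2+\|q\|^2+\alpha|\theta|^2\le2\ell$. Relations \eqref{eq:adj} and \eqref{eq:bal} hold without their terms in $\eps$, the bound \eqref{eq:P} holds, and
\begin{equation}\label{eq:mom}
\int_0^Tqu\,dt=\alpha Ae_1,\qquad\int_0^Tqv^*dt=\alpha B,\qquad\ip ru=\alpha\gamma .
\end{equation}
\item There is a real monic divisor $\chi_0$ of $\chi$, of degree $n\ge1$, with $C\chi_0(A)=0$, and there is $\phi\in H^n_0$, such that
\begin{equation}\label{eq:phi}
r=\chi_0(-D)\phi,\qquad q=\psi_0^\top(-D)\phi,\qquad\chi_0(D)u=\nu_0(D)v+\psi_0(D)q .
\end{equation}
Here $\psi_0(s)=\chi_0(s)C(sI-A)^{-1}$ and $\nu_0=\psi_0B$ are polynomials of degree less than $n$.
\item If $\lambda$ is a root of $\chi_0$ or a nonzero eigenvalue of $A$, some $g\in H_0^1$ satisfies \eqref{eq:g} with $u$ in place of $Cx$.
\end{enumerate}
\end{proposition}

\begin{proof}
We may assume that the blocks $A_{o,k}$ have a constant size. The bound $F\le\ell$ controls $\theta_k$, $\gamma_k$, $\|r_k\|$ and $\sqrt{\eps_k}\,x_k(0)$, and \eqref{eq:adj} then bounds $q_k$ in $H^1$. Write
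\[
Cx_k(t)=h_k(t)+\int_0^tCe^{A_k(t-s)}(B_kv+q_k)(s)\,ds,\qquad h_k(t)=Ce^{A_kt}x_k(0).
\]
The functions $h_k$ are bounded in $L^2$ and solve $\det(DI-A_{o,k})h_k=0$, a monic equation with bounded coefficients. So a subsequence converges, with all its derivatives, to some $h$. This gives the convergence of $Cx_k$.

Let $\zeta=\lim\sqrt{\eps_k}\,x_k(0)$. Then $Ce^{At}\zeta=\lim\sqrt{\eps_k}\,h_k(t)=0$, so $\zeta$ lies in the unobservable subspace of $A$. The limit of \eqref{eq:bal} has $W\succeq\zeta\zeta^*/\alpha$, and Lemma \ref{le:trace} gives $\zeta=0$. Now (i) follows by passing to the limit, and so does \eqref{eq:g} for every eigenvalue of $A_o=\lim A_{o,k}$.

By \eqref{eq:adj}, $\ip{r_k}{Ce^{A_kt}f}=q_k(0)\cdot f=\eps_kx_k(0)\cdot f$ for all $f\in\R^N$. We take $f$ fixed, and then $f=A_k^jx_k(0)$. In the limit, $r$ is orthogonal to the space spanned by all the functions $Ce^{At}f$ and $D^jh$. This space is invariant under $D$ and is annihilated by $\det(DI-A_o)$. Thus it equals $\ker\chi_0(D)$ for a monic divisor $\chi_0$ of $\det(sI-A_o)$, with $C\chi_0(A)=0$. This proves (iii) and the last relation in \eqref{eq:phi}.

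Solve $\chi_0(-D)\phi=r$ with zero Cauchy data at $T$. As $r\perp\ker\chi_0(D)$, the Cauchy data at $0$ vanish too. Finally $\psi_0^\top(-D)\phi$ solves the same backward equation as $q$, so the two are equal.
\end{proof}

We call such a limit a \emph{limit configuration}. For it we put
\[
\delta=\|\eta\|\le\tfrac12\sqrt\alpha,\qquad\cE^2=\|r\|^2+\|q\|^2,\qquad E=\chi_0(D)\bar y-\nu_0(D)v .
\]
Note that $|\psi_0|\ge1$ because $\psi_0e_1$ is monic, that $\chi_0=\chi$ if $(A,C)$ is observable, and that \eqref{eq:ee} remains valid.

\section{Regularity of the residuals}\label{sec:reg}

We need estimates that are uniform in $A$, however large or oscillatory it is. Functions on $[0,T]$ are extended by zero when we take their Fourier transform $\Fou$.

\begin{lemma}\label{le:solve}
Let $P\ne0$ be a complex polynomial of degree at most $N$, and $h\in H^{k+N}$. There is $f$ with $P(D)f=h$ and $|P|\,\|f\|_{H^k}\le K_k\|h\|_{H^{k+N}}$, where $K_k$ depends only on $k,N,T$.
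\end{lemma}

\begin{proof}
By factorization, it suffices to solve $(D-\lambda)f=h$ with $(1+|\lambda|)\|f\|_{H^k}\le K_k\|h\|_{H^{k+1}}$. Let $R_\lambda$ be the right inverse of $D-\lambda$ obtained by integrating from $0$ if $\operatorname{Re}\lambda\le0$, and from $T$ otherwise. Its kernel is bounded by $1$. If $|\lambda|\le1$, take $f=R_\lambda h$. Otherwise take
\[
f=-\sum_{j=0}^k\lambda^{-j-1}D^jh+\lambda^{-k-1}R_\lambda D^{k+1}h .
\]
Then $Df=h+\lambda f$ is given by the same formula for $(Dh,k-1)$, and the bound follows.
\end{proof}

\begin{lemma}\label{le:proj}
Let $V=\ker P(D)$ with $P$ as above, and let $Q$ be the orthogonal projection on $V^\perp$. Then $|\Fou(Qf)(\omega)|\le K\|f\|_{H^1}/(1+|\omega|)$ for $f\in H^1$, where $K$ depends only on $N,T$.
\end{lemma}

\begin{proof}
Since $DV\subset V$, an integration by parts gives, for $f,h\in H^1$,
\begin{equation}\label{eq:green}
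\big[Qf\;\overline{Qh}\,\big]_0^T=\ip{\dot f}{Qh}+\ip{Qf}{\dot h}.
\end{equation}
We first show that $b(Qf)\le K\|f\|_{H^1}$, where $b(z)=|z(0)|+|z(T)|$. Order the roots $\lambda_j$ of $P$ by increasing modulus. Let $V_j=\ker\prod_{i\le j}(D-\lambda_i)$, and let $z_j$ be the projection of $f$ on $V_j^\perp$, with $z_0=f$. If $\zeta$ is a unit vector of $V_j\cap V_{j-1}^\perp$, then $z_j=z_{j-1}-\ip{z_{j-1}}\zeta\zeta$.

Put $\Lambda=1+|\lambda_j|$. The function $\zeta(t/\Lambda)$ solves a monic equation with bounded coefficients, and its squared norm on $[0,T]$ is at most $\Lambda$. The same holds for $\zeta(T-t/\Lambda)$, hence $b(\zeta)\le K\sqrt\Lambda$. As $\dot\zeta-\lambda_j\zeta\in V_{j-1}$, formula \eqref{eq:green} for $V_{j-1}$ gives
\[
\Lambda\,|\ip{z_{j-1}}\zeta|\le\|f\|+\|\dot f\|+K\sqrt\Lambda\,b(z_{j-1}).
\]
Therefore $b(z_j)\le K(b(z_{j-1})+\|f\|_{H^1})$, and the claim follows by induction.

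Now take $h=e^{i\omega t}$. Then $Qh=e^{i\omega t}Q'1$, where $Q'$ corresponds to $e^{-i\omega t}V=\ker P(D+i\omega)$. So $b(Qh)\le K$, and \eqref{eq:green} gives $|\omega|\,|\ip{Qf}h|\le K\|f\|_{H^1}$.
\end{proof}

For a limit configuration, let $\kappa$ be a real monic polynomial of degree $n$ with $|\kappa(i\omega)|^2=|\chi_0(i\omega)|^2+|\psi_0(i\omega)|^2$. Its norm $|\kappa|$ is comparable to $|\chi_0|+|\psi_0|$.

\begin{proposition}\label{pr:reg}
In a limit configuration, $(r,q)=(r^0,q^0)+(r^1,q^1)$ with
\begin{equation}\label{eq:decay}
\|r^1\|^2+\|q^1\|^2\le\delta^2,\qquad\|\eta-r^1\|\le\delta,\qquad|\Fou r^0(\omega)|+|\Fou q^0(\omega)|\le K\frac{\cE+\delta}{1+|\omega|}.
\end{equation}
Moreover, for smooth $h$,
\begin{gather}
\|E\|\le K|\kappa|(\cE+\delta),\qquad|\kappa|\,|\ip\phi h|\le K\cE\|h\|_{H^N},\label{eq:kappa}\\
\|E\|\,|\ip rh|\le K|\chi_0|(\cE+\delta)^2\|h\|_{H^{2N}}.\label{eq:weak}
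\end{gather}
\end{proposition}

\begin{proof}
By \eqref{eq:phi}, $\|\kappa(-D)\phi\|=\cE$ and $\kappa(D)\kappa(-D)\phi=E+\chi_0(D)\eta$ on $(0,T)$. The expression $\|\kappa(-D)\cdot\|$ is an equivalent norm on $H_0^n$. So there is $\phi^1\in H^n_0$ with $\kappa(D)\kappa(-D)\phi^1=\chi_0(D)\eta$. Define $(r^1,q^1)$ from $\phi^1$ as in \eqref{eq:phi}. Testing with $\phi^1$ gives $\|r^1\|^2+\|q^1\|^2=\ip\eta{r^1}$, which implies the first two bounds in \eqref{eq:decay}.

The function $z=\kappa(-D)(\phi-\phi^1)$ satisfies $\|z\|\le\cE+\delta$, $\kappa(D)z=E$ and $z\perp\ker\kappa(D)$. Since $E$ lies in a fixed finite-dimensional space of smooth functions,
\[
\|E\|_{H^{N+1}}\le K\|E\|_{H^{-N}}\le K|\kappa|\,\|z\|,
\]
which contains the first bound in \eqref{eq:kappa}. Lemma \ref{le:solve} gives $f$ with $\kappa(D)f=E$ and $\|f\|_{H^1}\le K\|z\|$. Then $z$ is the projection of $f$ on $(\ker\kappa(D))^\perp$. As $|\Fou z|^2=|\Fou r^0|^2+|\Fou q^0|^2$, Lemma \ref{le:proj} completes \eqref{eq:decay}.

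Next, solve $\kappa(D)f=h$ by Lemma \ref{le:solve} with $k=0$. Then $\ip\phi h=\ip{\kappa(-D)\phi}f$, which gives the second bound in \eqref{eq:kappa}. Finally \eqref{eq:weak} follows from \eqref{eq:kappa} and $\ip rh=\ip\phi{\chi_0(D)h}$.
\end{proof}

\section{Local minima under a weak prior}\label{sec:min}

Let $\rho$ be the spectral radius of $A$. We measure a limit configuration by
\[
M^2=\cE^2/\alpha+\gamma+\rho^2,\qquad\mu=\sqrt\alpha\,M .
\]
A normal nilpotent matrix is zero, so by homogeneity and compactness $|A|^2\le K(\rho^2+|A^*A-AA^*|)$. Thus \eqref{eq:bal} gives $|\theta|\le KM$. Also $\mu\le K$, since $\alpha\gamma=\|q\|^2+\alpha|B|^2$. The next proposition shows that there is only one way for $M$ to be large.

\begin{proposition}\label{pr:key}
Consider a sequence of limit configurations with $\alpha\to0$ and $M\to\infty$. Then $\bar E\neq0$, $(\chi,\nu)\to(\bar\chi,\bar\nu)$, $\|r\|^2=o(\alpha^{1-1/N})$ and
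\begin{equation}\label{eq:value}
\|q\|^2+\alpha|\theta|^2\sim N\|\bar E\|^{2/N}\alpha^{1-1/N}.
\end{equation}
\end{proposition}

\begin{proof}
We omit the index and pass to subsequences freely. We have $\cE\le\mu$ and $\delta=o(\mu)$. By \eqref{eq:decay}, $(r^0,q^0)/\mu$ is bounded in $H^{1/4}(\R)$ and has a fixed compact support. So $(r,q)/\mu\to(\wh r,\wh q)$ strongly in $L^2$. By \eqref{eq:phi}, $\chi_0(-D)q=\psi_0^\top(-D)r$ on $\R$. A nonzero differential operator with constant coefficients is injective on compactly supported functions. Dividing by $\mu|\psi_0|$, we deduce that
\begin{equation}\label{eq:star}
|\chi_0|\,\|q\|=o(\mu|\psi_0|)\quad\Longrightarrow\quad\wh r=0 .
\end{equation}

\emph{Step 1: $(\gamma+\rho^2)/M^2$ stays away from zero.} Otherwise $\wh q=0$ and $\|\wh r\|=1$. If a root $\lambda$ of $\chi_0$ remained bounded, \eqref{eq:g} would give $g/\mu\to0$ and then $\wh r=0$. So all the roots tend to infinity, and $\chi_0/\chi_0(0)\to1$. By \eqref{eq:star}, $|\psi_0|=o(|\chi_0|)$. We divide the last relation in \eqref{eq:phi} by $\chi_0(0)$, and find that the weak limit of $u$ belongs to $\cV$. Then $2\Delta\le\liminf\|r\|^2\le2\ell$, a contradiction.

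\emph{Step 2: $\rho$ is bounded.} Suppose that an eigenvalue satisfies $|\lambda|=\rho\to\infty$. Then $|\chi_0|\le K\|E\|$. For $n<N$ this is \eqref{H}. For $n=N$ it follows from $|\chi-\bar\chi|\le K\|E\|$ and $|\chi|\to\infty$. Hence \eqref{eq:weak} becomes
\begin{equation}\label{eq:small}
|\ip rh|\le K\mu^2\|h\|_{H^{2N}}.
\end{equation}
Let $g\in H_0^1$ be as in \eqref{eq:g}. We split $u=\bar y+(\eta-r^1)-r^0$ and estimate the three parts of $\int\dot gu\,dt$.

Lemma \ref{le:solve} gives $h$ with $(D-\lambda)h=D\bar y$ and $\|h\|_{H^{2N}}\le K/\rho$. Thus, by \eqref{eq:small},
\[
-\int_0^T\dot g\bar y\,dt=\int_0^Tg\,(D-\lambda)h\,dt=\int_0^Trh\,dt=o(\mu^2).
\]
The second part is at most
\[
\delta\|\dot g\|\le\delta\big(\rho\sqrt{\alpha\gamma}+\mu\big)\le\frac\alpha4(\gamma+\rho^2)+o(\mu^2).
\]
By \eqref{eq:decay} and Plancherel's formula, the third part is at most $K\mu\|\Fou g\|_{L^1}$. Since $|\omega+\operatorname{Im}\lambda|\,|\Fou g|\le|\Fou r|$, the Cauchy--Schwarz inequality gives, for every $\Omega>0$,
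\[
\|\Fou g\|_{L^1}\le K\big(\Omega^{1/2}\|g\|+\Omega^{-1/2}\mu\big).
\]
As $g$ vanishes at both ends,
\[
g(t)=\int_t^Te^{\lambda(s-t)}r(s)\,ds=-\int_0^te^{\lambda(s-t)}r(s)\,ds .
\]
One of these two operators has a kernel bounded by $1$. It tends to zero strongly on $L^2$, as an integration by parts on smooth functions shows. Since $r/\mu$ converges strongly, $\|g\|=o(\mu)$. So the third part is $o(\mu^2)$.

Now \eqref{eq:g} gives $\frac\alpha4(\gamma+\rho^2)=o(\mu^2)$, which contradicts Step 1.

It follows that $\chi$ and $\chi_0$ are bounded, and that $(A/M,B/M,\gamma/M^2)\to(\wh A,\wh B,\wh\gamma)$ with $\wh A$ nilpotent and $\wh\gamma>0$. We divide \eqref{eq:bal} by $M^2$ and \eqref{eq:adj} by $\mu M$ to obtain
\begin{equation}\label{eq:hat}
\wh A^*\wh A-\wh A\wh A^*+\wh\gamma e_1e_1^*=\int_0^T\wh q\,\wh q^{\,*}dt+\wh B\wh B^*,\qquad\wh A^*\wh q=0 .
\end{equation}
By \eqref{eq:mom}, $\alpha\gamma=\ip r{\bar y}+\ip r{\eta-r}$. Therefore
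\begin{equation}\label{eq:ry}
\wh r=0\quad\Longrightarrow\quad\ip r{\bar y}\sim\wh\gamma\mu^2 .
\end{equation}

\emph{Step 3: $(\wh A,C)$ is observable.} Otherwise, let $i$ be the first index with $\wh a_i=0$, and apply Lemma \ref{le:trace} to the span of $e_{i+1},\dots,e_N$. It gives $\wh q_j=0$ for $j>i$. It also shows that $\wh A_{>i}$ is normal, hence zero. Then \eqref{eq:P}, divided by $\mu$, gives $\wh q_i=0$. The components $i,i-1,\dots,2$ of $\wh A^*\wh q=0$ give successively $\wh q_{i-1}=\dots=\wh q_1=0$. By \eqref{eq:star}, $\wh r=0$ as well, so $\cE+\delta=o(\mu)$.

Now \eqref{eq:ry} and \eqref{eq:weak} imply $E\to0$. By \eqref{H}, $\nu_0$ is bounded, and so is each coefficient $CA^jB$ of the expansion of $\nu_0/\chi_0$ at infinity. Thus $C\wh A^j\wh B=0$ for all $j\ge0$. Lemma \ref{le:trace}, applied to the reachable subspace of $(\wh A,\wh B)$, gives $\wh B=0$. The trace of \eqref{eq:hat} yields $\wh\gamma=0$, a contradiction.

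\emph{Step 4: the limit solves the regression.} By Step 3, $(A,C)$ is observable, so $(\chi_0,\psi_0,\nu_0)=(\chi,\psi,\nu)$. We have
\[
\psi(s)=\sum_{j=0}^{N-1}\chi^{[j]}(s)\,CA^j,
\]
where $\chi^{[j]}$, the polynomial part of $\chi(s)/s^{j+1}$, is monic of degree $N-1-j$ and bounded. This has two consequences. First, $\psi/M^{N-1}$ tends to the constant row $\wh\psi=C\wh A^{N-1}\ne0$, and $|\kappa|$ is of order $M^{N-1}$. Second, a polynomial $P$ of degree less than $N$ equals $\psi f_P$ for a unique vector $f_P$, and $|f_P|=O(|P|)$. Indeed, if $P=\sum c_j\chi^{[j]}$, one solves $C(A/M)^jf_P=c_jM^{-j}$, a system whose matrix has an invertible limit.

By \eqref{eq:star}, $\wh r=0$. Put $\tau=\mu M^{N-1}$. From \eqref{eq:ry} and \eqref{eq:kappa} we get $\mu^2=O(\mu/|\kappa|)$. So $\tau=O(1)$, and $\|E\|=O(1)$ by \eqref{eq:kappa}. Hence $\nu$ is bounded, and so is $B$, whose columns are the $f_{\nu_i}$. Thus $\wh B=0$ and $\|\wh q\|^2=\wh\gamma$. The kernel of $\wh A^*$ is spanned by $\wh\psi^*$, so $\wh q(t)$ is parallel to $\wh\psi^*$. By \eqref{eq:ee}, in distributions and hence in norm,
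\begin{equation}\label{eq:Ehat}
E/\tau\to\wh E:=\wh\psi\,\wh q,\qquad\|\wh E\|^2=|\wh\psi|^2\,\wh\gamma>0 .
\end{equation}
For smooth $h$ we have $\ip{\wh\psi q}h=\ip\phi{\psi(D)\wh\psi^*h}$. Together with \eqref{eq:kappa}, this gives
\[
\ip{\wh E}h=|\wh\psi|^2\lim\frac\tau{\mu^2}\ip\phi h .
\]
For $j<N$ and $f=f_{s^j}$, relations \eqref{eq:phi} and \eqref{eq:mom} give
\[
\ip\phi{D^j\bar y}=\ip{f\cdot q}{\bar y}=\alpha f\cdot Ae_1+\ip{f\cdot q}{r-\eta}=o(\mu^2),
\]
because $\alpha M=\mu^2/M$. In the same way $\ip\phi{D^jv_i}=\alpha(B^*f)_i=o(\mu^2)$. Therefore $\wh E\perp\cY$.

The orthogonal projection of $E$ on $\cY$ is $E-\bar E$. It follows that $E-\bar E=o(\tau)$ and $\bar E/\tau\to\wh E$. Hence $\bar E\neq0$ and, by \eqref{H}, $(\chi,\nu)\to(\bar\chi,\bar\nu)$.

\emph{Step 5: the value.} The right side of the first relation in \eqref{eq:hat} is $\wh\gamma\,\xi\xi^*$, with $\xi=\wh\psi^*/|\wh\psi|$ and $\wh A^*\xi=0$. We multiply this relation by $\wh A^j$, $j\ge1$, and take the trace. This gives $C\wh A^je_1=0$, so $\wh Ae_1=0$ by observability. Then $\xi\perp e_1$, and the entry $(1,1)$ gives $\wh a_1^{\,2}=\wh\gamma$. The block $\wh A_{>1}$ satisfies the same relations in dimension $N-1$. By induction, the only nonzero entries of $\wh A$ are the $\wh a_i$, and $\wh a_i^{\,2}=\wh\gamma$.

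Thus $\|q\|^2+\alpha|\theta|^2\sim N\alpha\gamma$ and $|\wh\psi|^2=\wh\gamma^{\,N-1}$. By \eqref{eq:Ehat}, $\|\bar E\|^2\sim\tau^2\wh\gamma^{\,N}\sim\alpha\gamma^N$. This proves \eqref{eq:value}, and the bound on $r$ follows from $\wh r=0$.
\end{proof}

We can now describe all the candidates. We recall that \eqref{H} is assumed, that $N\ge2$, and that $\ell<\Delta$.

\begin{theorem}\label{th:land}
There are $\alpha_0,c,K>0$ and a function $\eps_0(\alpha)\in(0,\alpha^2]$ with the following property. Suppose that
\begin{equation}\label{eq:regime}
0<\alpha\le\alpha_0,\qquad0<\eps\le\eps_0(\alpha),\qquad\delta^2\le\alpha/4 .
\end{equation}
Let $\theta$ satisfy $\nabla F(\theta)=0$, $\nabla^2F(\theta)\succeq0$ and $F(\theta)\le\ell$, and let $x$ be the corresponding state.
\begin{enumerate}[\rm(a)]
\item If $\bar E\ne0$, then, uniformly as $\alpha\to0$, we have $(\chi,\nu)\to(\bar\chi,\bar\nu)$ and
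\[
F(\theta)\sim\min F\sim\tfrac N2\|\bar E\|^{2/N}\alpha^{1-1/N}.
\]
\item If $\bar E=0$, then $F(\theta)\le K\alpha$ and $|\chi-\bar\chi|+|\nu-\bar\nu|\le K\sqrt\alpha$.
\item If the record is minimal and $\delta^2\le c\alpha$, then $\theta$ is a global minimizer of $F$. The minimizer is unique up to latent rotations, and $\nabla^2F$ is positive definite transversally to them. Up to latent rotations, the record has a unique exact realization $(\theta^\dagger,x^\dagger)$ of least norm $|\theta^\dagger|$, and after such a rotation
\begin{equation}\label{eq:rate}
|\theta-\theta^\dagger|+\|x-x^\dagger\|_{H^1}\le K\Big(\alpha+\frac{\delta^2}\alpha\Big).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
By Proposition \ref{pr:lim}, we can choose $\eps_0(\alpha)$ so that every candidate is, after a latent rotation, within distance $\alpha$ of a limit configuration in the variables $(\theta,\chi,\nu,q,Cx)$. The two output residuals then differ by at most $\alpha+\sqrt\alpha$ in $L^2$. By Proposition \ref{pr:init}, global minimizers are candidates when $\alpha_0$ is small.

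(a) Suppose that $M$ stayed bounded along some sequence $\alpha\to0$. Then $\theta$ would be bounded and $\cE\to0$, so \eqref{eq:ee} would give $\bar E=0$. Hence $M\to\infty$ along every sequence, and Proposition \ref{pr:key} gives the result, since $\alpha=o(\alpha^{1-1/N})$.

(b) By Proposition \ref{pr:key}, $M\le K$ for small $\alpha$. So $F(\theta)\le K\alpha$ and $|\theta|\le K$. The second bound follows from \eqref{eq:ee} and \eqref{H}.

(c) Put $p=(\chi-\bar\chi,\nu-\bar\nu)$, and let $(A_p,B_p)$ be the observer canonical form of $(\chi,\nu)$. Every observable pair is uniquely of the form $(SA_pS^{-1},SB_p)$ with $CS=C$. Modulo latent rotations, it has the smooth coordinates $p$ and
\[
P=S^*S\in\mathcal P=\{P\succ0:\ CP^{-1}C^*=1\}.
\]
By (b), the candidates are bounded, and their cluster points as $\alpha\to0$ realize $\bar\nu/\bar\chi$. This function has McMillan degree $N$, so the cluster points are observable. Hence, for small $\alpha$, the candidates are observable and $P$ lies in a fixed compact set.

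Write $F=\Phi(p,P,\eta,\eps)+\frac\alpha2\Psi(p,P)$ with $\Psi=|\theta|^2$. By observability, the problem in $x$ is still coercive at $\eps=0$, so $\Phi$ and $x$ are smooth up to $\eps=0$. For $\eps=0$, the function $\Phi$ is nonnegative and vanishes when $p=0$ and $\eta=0$, whatever $P$. Moreover $\Phi(p,P,0,0)\ge|p|^2/K$ for small $p$, by \eqref{eq:ee}. Taylor's formula gives, with $H(P)\succeq I/K$,
\begin{gather*}
\nabla_p\Phi=H(P)p+O(|p|^2+\delta+\eps),\qquad|\nabla_P\Phi|+|\nabla_P^2\Phi|=O(|p|^2+\delta^2+\eps),\\
|\nabla^2_p\Phi-H(P)|+|\nabla_p\nabla_P\Phi|=O(|p|+\delta+\eps).
\end{gather*}
Put $\iota=\alpha+\delta^2/\alpha$, so that $\delta\le\iota$. Since $\eps\le\alpha^2$, the equation $\nabla F=0$ yields
\begin{equation}\label{eq:loc}
|p|\le K(\alpha+\delta),\qquad|\nabla_P\Psi(0,P)|\le K\iota .
\end{equation}
Taking $\delta=0$ and $\alpha\to0$, we see that $\Psi(0,\cdot)$ has a critical point $P^\dagger$. Let $\theta^\dagger=(A^\dagger,B^\dagger)$ be a corresponding realization.

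We use the convexity argument of \cite{KN,HM}. In the state coordinates of $\theta^\dagger$, consider the curves $P_t=|Ce^{-tX}|^2e^{2tX}$, with $X\ne0$ symmetric and traceless. They reach every point of $\mathcal P$, and every tangent direction at $P^\dagger$. In an orthonormal eigenbasis of $X$, with eigenvalues $\xi_i$,
\[
\Psi(0,P_t)=\sum_{i,j}\big((A^\dagger_{ij})^2+|B^\dagger_i|^2C_j^2\big)e^{2t(\xi_i-\xi_j)} .
\]
The second derivative in $t$ is positive. Otherwise the eigenspaces of $X$ would be invariant under $A^\dagger$ and one of them would contain the range of $B^\dagger$, against controllability. So $P^\dagger$ is the only critical point, and it is a nondegenerate global minimum.

Now \eqref{eq:loc} gives $|P-P^\dagger|\le K\iota$, and \eqref{eq:rate} follows by smoothness. In a chart around $P^\dagger$, all the candidates lie in the convex set $\{|p|\le K(\alpha+\delta),\ |P-P^\dagger|\le K\iota\}$. On this set the Hessian of $F$ is
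\[
\begin{pmatrix}H(P^\dagger)+O(\iota)&O(\alpha+\delta)\\O(\alpha+\delta)&\frac\alpha2\big(\nabla_P^2\Psi(0,P^\dagger)+O(\iota)\big)\end{pmatrix}.
\]
Since $(\alpha+\delta)^2\le2\alpha\iota$ and $\iota\le\alpha_0+c$, it is positive definite when $\alpha_0$ and $c$ are small. The set thus contains only one critical point, which must be the global minimizer.
\end{proof}

\begin{remark}[A latent variable is needed]\label{rk:one}
The theorem fails for $N=1$. Take $T=\pi$, $y=\sin t+\sin kt$ with $k$ odd, and $v=\dot y-y$. This is a minimal record of $(A,B)=(1,1)$. Let $G_A$ be the inverse of $A^2+1-D^2$ with Dirichlet conditions. For $\alpha=\eps=0$, the computation in Proposition \ref{pr:reg} gives $F=\frac12\ip E{G_AE}$, with $E=(1-B)\dot y+(B-A)y$. The cross term vanishes by symmetry about $\pi/2$, so
\[
f(A):=\min_BF=\frac{(1-A)^2}2\,\frac{I_0I_1}{I_0+I_1},\qquad I_0=\ip y{G_Ay},\quad I_1=\ip{\dot y}{G_A\dot y}.
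\]
As $k\to\infty$, we have $I_0\to\pi/(2A^2+4)$. We also have $\liminf I_1\ge1$, by using $k^{-1}\cos kt\,\sin t$ in the variational formula for $I_1$. So, for large negative $A$, the cluster values of $f(A)$ are $\frac\pi4\big(1+2/|A|+O(A^{-2})\big)$. On the other hand $f(-\infty)=\Delta$ for fixed $k$, and $\Delta\to\pi/2$ as $k\to\infty$. For large $k$ there are thus $A_3<A_2<A_1<0$ with $f(A_2)<\min(f(A_1),f(A_3),\Delta)$. These inequalities persist for small $\alpha$ and $\eps$. They give a local minimum with $A<0$, below a fixed level $\ell<\Delta$.
\end{remark}

\section{Alternating minimization algorithm}\label{sec:algo}

Given $\theta_k$, the algorithm of \cite{ABQ} computes the minimizer $(x_k,w_k)$ of $J(\theta_k,\cdot,\cdot)$, and then the minimizer $\theta_{k+1}$ of $J(\cdot,x_k,w_k)$. Let $\Gamma(\theta)$ be the Gram matrix in $L^2$ of the components of $(x,v)$, where $x$ is the minimizer in \eqref{eq:F}. The function $J(\cdot,x_k,w_k)$ is quadratic, and its gradient at $\theta_k$ is $\nabla F(\theta_k)$. Hence
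\begin{equation}\label{eq:map}
\theta_{k+1}=\cM(\theta_k),\qquad\cM(\theta)=\theta-\nabla F(\theta)\big(\alpha I+\beta\Gamma(\theta)\big)^{-1},
\end{equation}
and $\cM$ is real analytic. We can now state our main result.

\begin{theorem}\label{th:main}
Let $N\ge2$, let the record satisfy \eqref{H}, and let $0<\ell<\Delta$. Assume \eqref{eq:regime}, with $\alpha_0$ small enough. For Lebesgue-almost every $\theta_0$ with $F(\theta_0)\le\ell$, the iterates $(\theta_k,x_k,w_k)$ converge, and their limit satisfies the conclusions of Theorem \ref{th:land}.

In particular, if the record is minimal and $\delta^2\le c\alpha$, the iterates converge to a global minimizer of $J$, which satisfies \eqref{eq:rate}. In this case the convergence is linear.
\end{theorem}

\begin{proof}
\emph{Convergence.} The descent property is the one in \cite{ABQ}:
\begin{equation}\label{eq:desc}
F(\theta_k)-F(\theta_{k+1})\ge\frac\alpha2|\theta_{k+1}-\theta_k|^2 .
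\end{equation}
So the iterates are bounded, and \eqref{eq:map} gives $|\nabla F(\theta_k)|\le K'|\theta_{k+1}-\theta_k|$, where $K'$ may depend on $\alpha,\beta,\eps$. We apply \cite[Theorem 3.2]{AMA}. It states that, for an analytic $F$, a bounded sequence converges if $F(\theta_k)-F(\theta_{k+1})\ge c'|\nabla F(\theta_k)|\,|\theta_{k+1}-\theta_k|$ for some $c'>0$, and if $F(\theta_{k+1})=F(\theta_k)$ implies $\theta_{k+1}=\theta_k$. Thus $\theta_k$ converges to a critical point with $F\le\ell$, and $(x_k,w_k)$ converges by continuity.

\emph{Preimages of null sets are null.} Let $\theta$ be a global minimizer and $x$ its state. For $j<N$,
\[
CA^jx=D^j(Cx)-\sum_{i<j}D^{j-1-i}\,CA^i(Bv+q).
\]
Theorem \ref{th:land} gives $F(\theta)=O(\alpha^{1-1/N})$. Hence, as $\alpha\to0$, we have $Cx\to\bar y$ and $\|CA^iq\|=O(\alpha^{1/(2N)})$ for $i\le N-2$. Also $CA^iB$ converges, since $(\chi,\nu)$ does. So $CA^jx$ tends in distributions to $D^j\bar y$ plus an element of $\cV$. By \eqref{H}, the components of $(x,v)$ are linearly independent for small $\alpha$, that is, $\Gamma(\theta)\succ0$.

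At any critical point, $\cM'=I-\mathcal H^{-1}\nabla^2F$, where $\mathcal H$ is the right multiplication by $\alpha I+\beta\Gamma$. Since $F\le J_0(\cdot,x)$ with equality at that point, $\nabla^2F$ is bounded above by the right multiplication by $\alpha I+\Gamma$. As $\beta>1$, the eigenvalues of $\cM'$ are nonnegative, and they are positive at a global minimizer. So the analytic function $\det\cM'$ is not identically zero, and $\cM$ is a local diffeomorphism outside a closed null set. The claim follows.

\emph{Saddles are avoided.} We follow the stable manifold approach of \cite{Lee}. Consider a critical point where $\nabla^2F$ has a negative eigenvalue. There $\cM'$ is self-adjoint for the norm defined by $\mathcal H$, which we use in this paragraph, and it has eigenvalues larger than $1$. Let $\lambda$ be the smallest of those. Write $z=z_++z_-$, where $z_+$ is the component on their eigenspaces.

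Choose a ball around the point on which $\cM$ differs from its linearization by an $\omega$-Lipschitz map, with $4\omega<\lambda-1$. Suppose that two points of the ball have a difference $z$ with $|z_+|>|z_-|$. The difference $z'$ of their images satisfies
\[
|z'_+|\ge(\lambda-2\omega)|z_+|>(1+2\omega)|z_+|\ge|z'_-| .
\]
By iteration, the two orbits cannot both remain in the ball. So the points whose orbits remain in the ball lie on a Lipschitz graph of positive codimension, which is a null set. Countably many such open balls cover all the saddles. An orbit that converges to a saddle eventually enters one of the corresponding null sets, so its initial point lies in a null set. For every other $\theta_0$ with $F(\theta_0)\le\ell$, the limit is a candidate and Theorem \ref{th:land} applies.

\emph{Rate.} In case (c), transversal nondegeneracy gives $F-\min F\le K''|\nabla F|^2$ near the minimizers. With \eqref{eq:desc} and the bound on $\nabla F(\theta_k)$, this shows that $F(\theta_k)-\min F$ decays geometrically. By \eqref{eq:desc}, so does $|\theta_{k+1}-\theta_k|$.
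\end{proof}

\begin{remark}[Initialization and choice of $\alpha$]
The map $\theta\mapsto\theta^L$ of Proposition \ref{pr:init} is linear and invertible. So, for $L$ large and then $\alpha$ small, Theorem \ref{th:main} applies to $\theta_0=\theta^L$ for almost every $\theta\in\Theta$, however far $\Theta$ is from the system. The start $\theta_0=0$, at the center of the prior, must be avoided, since the latent components then remain zero. For a minimal record with small noise, the choice $\alpha=\delta$ in \eqref{eq:rate} recovers the matrices and the whole latent trajectory with an error $O(\delta)$.
\end{remark}

\begin{remark}[What is not covered]
The thresholds $\alpha_0$ and $\eps_0(\alpha)$ come from compactness arguments and are not explicit, and the linear rate depends on $\alpha$. Nothing is claimed about critical points above the level $\Delta$. The noise is square integrable, as \eqref{eq:J} requires, and not white. Isotropy and centering are used for the positivity in \eqref{eq:bal}, and the single output is used in Proposition \ref{pr:cand} and in the representation \eqref{eq:phi}. Several coupled outputs and general priors remain open.
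\end{remark}

\end{document}
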